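# The Anytime Sample Complexity of Monitored Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning agent is rarely told how accurate it must become. In Markov decision processes this costs little, since one algorithm can make only $\widetilde O(\varepsilon^{-2})$ mistakes of size $\varepsilon$ for every $\varepsilon$ at once. In monitored Markov decision processes (Mon-MDPs), rewards may be hidden. Kazemipour et al. (2025) give a bound of order $\varepsilon^{-3}$ for an agent that is told $\varepsilon$, and note that an agent that keeps improving would be preferable. We determine how far their guarantee can be pushed in that direction. First, if observing a reward takes $d$ costly actions, we prove that a bound valid for all $\varepsilon$ needs exponent at least $\alpha_d$, the root of $\alpha(1-1/\alpha)^d=2$. With their own Level-Up monitor this exponent is $2+\sqrt3$. It is unbounded in $d$, so no polynomial bound exists. Second, we give a model-based algorithm that attains $\alpha_d$ with unknown dynamics, in solvable and unsolvable Mon-MDPs. Third, we classify all Mon-MDPs with known dynamics and a polytope of possible mean rewards. The optimal exponent is $0$, $2$, or an algebraic number of at least $3$, and the exponents that occur are dense in $[3,\infty)$.

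## 1 Introduction

Feedback in reinforcement learning (RL) often has to be arranged. An agent may need to find a supervisor or switch on a sensor before it sees any reward. Mon-MDPs (Parisi et al., 2024) model this with a monitor, a second Markovian process that decides which rewards are shown. Kazemipour et al. (2025) introduced Monitored MBIE-EB and stated the first sample complexity bound for this model. Their bound counts the timesteps at which the agent is more than $\varepsilon$ from minimax-optimal. It scales as $\varepsilon^{-3}\rho^{-1}$, where $\rho$ is the smallest non-zero probability of seeing a reward.

That theorem tunes the algorithm to $\varepsilon$ and puts every observe episode at the start of training. The authors point out that users seldom have a particular $\varepsilon$ in mind. Their implementation therefore keeps interleaving observe episodes, without a guarantee. This leaves open whether the theorem can hold for all $\varepsilon$ simultaneously, which we call an *anytime* bound.

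In this paper, we show that it cannot, for any algorithm, and we find what replaces it. For real $d\ge1$, let $\alpha_d$ be the unique root in $(2,\infty)$ of

$$\alpha\left(1-\tfrac1\alpha\right)^d=2. \tag{1}$$

| $d$ | 1 | 2 | 3 | 4 | $d\to\infty$ |
|---|---|---|---|---|---|
| $\alpha_d$ | $3$ | $2+\sqrt3$ | $4.36\ldots$ | $4.94\ldots$ | $\sim d/\ln d$ |

When rewards lie behind $d$ suboptimal actions, the best anytime bound is $\varepsilon^{-\alpha_d}$ up to logarithms. The lower bound holds with known deterministic dynamics, on instances where an agent that is told $\varepsilon$ makes only $\widetilde O(\varepsilon^{-2})$ mistakes. We then give a formula for the exponent of every class with known dynamics and a polytope of mean rewards. It shows that fractional values of $d$ also occur.

## 2 Preliminaries

The sample complexity of exploration judges an agent from every state it visits (Kakade, 2003; Strehl and Littman, 2008). Bounds that hold for all accuracies were introduced as Uniform-PAC by Dann et al. (2017). They judge each episode from its first state and obtain exponent $2$ in MDPs. Liu et al. (2024) obtain the same exponent under a stronger last-iterate requirement, and Sukenik and Merlis (2026) study an expected version in bandits. Rewards are always observed in these works.

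Hidden rewards are the subject of partial monitoring. Finite games have regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ (Bartók et al., 2014), and further rates appear with infinitely many outcomes (Lattimore, 2022). Our exponent $\alpha_1=3$ is the counterpart of the familiar $T^{2/3}$ rate. For Mon-MDPs, Kazemipour et al. (2025) give a bandit lower bound of order $\varepsilon^{-2}\rho^{-1}$. We know of no earlier anytime bound for Mon-MDPs, upper or lower.

### 2.1 Monitored Markov Decision Processes

States $s=(s^e,s^m)$ and actions $a=(a^e,a^m)$ have an environment part and a monitor part. The environment's transition and reward depend only on the *environment pair* $x=(s^e,a^e)$. The monitor's transition may depend on all of $(s,a)$. There are $S$ joint states, at most $A$ joint actions per state, and $X$ environment pairs.

Each step generates an environment reward and a monitor reward, both in $[-1,1]$. The monitor reward is always seen. The environment reward is revealed with probability $f(s,a)$, independently of everything else, and is otherwise replaced by $\bot$.

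Episodes start in $s_1$ and terminate after $H$ steps. The joint state determines the step number, which can be arranged by giving the monitor a clock. The discount factor is $\gamma\in(0,1]$.

### 2.2 Learning Objective

A pair $x$ is *observable* if some policy reveals its reward with positive probability. Let $\mathcal O$ be the set of observable pairs. Following Kazemipour et al. (2025), all values are computed in the worst-case model $M_\downarrow$, where pairs outside $\mathcal O$ have mean reward $-1$. The *gap* of an action is $\Delta(s,a)=V^*(s)-Q^*(s,a)\in[0,4H]$.

Let $\mathcal F_t$ be the history up to $S_t$, including the agent's earlier coin tosses, and let $\pi_t$ be its behavior from then on. Its *error* at timestep $t$ is

$$e_t=V^*(S_t)-V^{\pi_t}(S_t)=\mathbb E\Big[\sum_{v\ge t}\gamma^{v-t}\Delta(S_v,A_v)\,\Big|\,\mathcal F_t\Big],$$

where the sum runs to the end of the episode. Let $N(\varepsilon)=\#\{t:e_t>\varepsilon\}$ be the number of *$\varepsilon$-mistakes*.

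**Definition 2.1.** An agent has *anytime bound* $F$ on a class, at confidence $1-\delta$, if in every member of the class
$$\mathbb P\big(N(\varepsilon)\le F(\varepsilon)\text{ for all }\varepsilon\in(0,1]\big)\ge1-\delta.$$
The *anytime exponent* of the class is the infimum of those $\alpha\ge0$ for which, for every $\delta>0$, some agent has an anytime bound $O(\varepsilon^{-\alpha})$.

Our lower bounds use only the inequality $e_t\ge\mathbb E[\Delta(S_t,A_t)\mid\mathcal F_t]$. They therefore also hold if $\pi_t$ is read as a stationary policy from which $A_t$ is drawn, or if coin tosses are left out of $\mathcal F_t$.

**Definition 2.2.** A Mon-MDP is *$(d,\eta)$-observable* if each $x\in\mathcal O$ is revealed in an episode, with probability at least $\eta$, by some policy that never takes more than $d$ actions of positive gap.

Every Mon-MDP is $(H,\eta)$-observable for some $\eta>0$. Throughout, we write $\theta=1-1/\alpha$, so (1) reads $\theta^d=2/\alpha$.

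## 3 Anytime Exploration in Mon-MDPs

### 3.1 A Lower Bound from the Level-Up Monitor

The Level-Up monitor has levels $0,\dots,d$ and starts at level $0$. The monitor action that matches the current level is a *raise*, which moves the level up by one. `NO-OP` keeps the level, and any other action resets it. Every action except `NO-OP` costs $0.2$. Rewards are revealed with probability $\rho$ at level $d$ and never below it. The experiments of Kazemipour et al. (2025) use three levels, so $d=2$.

We pair this monitor with a deterministic environment of $d+1$ steps. The only environment choice is at step $d$, where the agent picks one of the doors $0,\dots,K$. At step $d+1$ it collects a $\pm1$ reward whose mean depends on the door. The earlier rewards equal $-1$, so $M=M_\downarrow$. Let $\mathcal L(d,K,\rho)$ be the class obtained by varying the door means. Its members are $(d,\rho)$-observable.

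An agent that is told $\varepsilon$ can sample each door and then commit, making $\widetilde O(dK/(\rho\varepsilon^2))$ mistakes. An anytime agent cannot match this.

**Theorem 3.1.** *Let $d,K\ge1$, $\delta\le0.1$ and $\alpha=\alpha_d$. Every anytime bound $F$ on $\mathcal L(d,K,\rho)$ satisfies*
$$\limsup_{\varepsilon\to0}\ \varepsilon^{\alpha}F(\varepsilon)\ \ge\ 10^{-5}\,16^{-\alpha}\,\gamma^2\,\frac K\rho .$$

The proof is in Appendix B, and the idea is as follows. An agent with bound $\varepsilon^{-\alpha}$ has total error at most about $m^\theta$ on any $m$ timesteps. So only about $n^\theta$ of the first $n$ episodes can begin with a raise. The agent is judged again at level $1$, so only about $n^{\theta^2}$ of those episodes can raise again. In the end, about $n^{\theta^d}$ reach the top. Meanwhile, the agent must choose doors to accuracy $n^{-1/\alpha}$, which takes $n^{2/\alpha}$ observations. Hence $\theta^d\ge2/\alpha$.

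### 3.2 A Matching Algorithm

The algorithm is given $d$, $\eta$ and $\delta$, and sets $\alpha=\alpha_d$. It knows neither the dynamics nor the monitor.

Call the next state, together with whether the reward was revealed, the *outcome* of a step, and let $P(\cdot\mid s,a)$ be its law. Before each episode, the algorithm computes an empirical model from all its data. For each joint pair, this contains the empirical outcome law $\widehat P$ and the average monitor reward. Unvisited pairs are modeled as never revealing, with an arbitrary transition and monitor reward $0$. The reward of $x$ is estimated by the average of its $n(x)$ revealed values, or by $-1$ if there are none.

For a large enough absolute constant $c_0$, a joint pair visited $n$ times has uncertainty
$$u(n)=\min\Big\{1,\ c_0\sqrt{\big(S+\ln(2SAn/\delta)\big)/n}\Big\},\qquad u(0)=1.$$
Let $\widehat U^\pi(s)$ be the expected total uncertainty of the pairs that $\pi$ visits from $s$ under $\widehat P$. The algorithm has three ingredients.

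**First Ingredient: Warm Up.** While $\max_\pi\widehat U^\pi(s_1)>\eta/4$, run a maximizer. This is the reward-free exploration rule of Kaufmann et al. (2021). Then store the model as $P_0$, and store the set $\widehat{\mathcal O}$ of pairs revealed so far. Number the later episodes $k=1,2,\dots$.

**Second Ingredient: Eliminate Actions.** As in Even-Dar et al. (2006), the algorithm keeps a set of surviving actions, initially all of them. Before each episode, it computes the optimal values $\widehat V,\widehat Q$ of the empirical model restricted to survivors. It also computes $W(s)=\max_\pi\widehat U^\pi(s)$ over policies that use only survivors, and a policy $\pi^W$ that attains this maximum at every state. Put
$$\lambda=\max_{x\in\widehat{\mathcal O}}c_0\sqrt{\ln(2SA\,n(x)/\delta)/n(x)},\qquad c(s)=H\lambda+6HW(s).$$
Permanently delete $a$ at $s$ if $\widehat V(s)-\widehat Q(s,a)>2c(s)$. Recompute and repeat until nothing is deleted.

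**Third Ingredient: Toss a New Coin Before Each Costly Action.** Draw $x$ uniformly from $\widehat{\mathcal O}$. By dynamic programming in $P_0$, find a policy $\pi^x$ that maximizes the probability of revealing $x$ while never using more than $d$ deleted actions. Put
$$\tau_k=1+(k-1)\eta/X,\qquad q_j=\tau_k^{-\theta^{j-1}/\alpha}\quad(1\le j\le d).$$
Follow $\pi^x$, but *quit* before each step with probability $1/(2H)$. In addition, when $\pi^x$ calls for its $j$th deleted action, quit with probability $1-q_j$. After quitting, follow $\pi^W$ to the end of the episode. If $\widehat{\mathcal O}$ is empty, set $\lambda=0$ and always follow $\pi^W$.

The probabilities $q_j$ increase with $j$. The agent can afford larger errors far along a costly path because it is there less often.

### 3.3 Theoretical Guarantees

In the next theorem, $\widetilde O$ hides factors that depend only on $d$, and powers of $\ln(2SA/(\varepsilon\eta\delta))$.

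**Theorem 3.2.** *Let $1\le d\le H$ and $\alpha=\alpha_d$. On the class of $(d,\eta)$-observable Mon-MDPs, the algorithm has, at confidence $1-\delta$, the anytime bound*
$$\widetilde O\left(\frac{XH^{2\alpha+1}}{\eta\,\varepsilon^{\alpha}}+\frac{S^2AH^{10}}{\varepsilon^2}+\frac{S^2AH^5}{\eta^2}\right).$$

The proof is in Appendix C. Together with Theorem 3.1 and its variants in Appendix B.4, it determines the exponent.

**Corollary 3.3.** *For $1\le d\le H$, $\eta\in(0,1]$ and large enough $S$ and $A$, the $(d,\eta)$-observable Mon-MDPs of horizon $H$ have anytime exponent exactly $\alpha_d$.*

For fixed $H$, the leading coefficient $X/\eta$ is also optimal up to logarithms, since $\mathcal L(d,K,\eta)$ has $X=2K+d+1$. For integer $d\ge2$ the exponent is irrational, because it is a root of $(\alpha-1)^d-2\alpha^{d-1}$, whose only possible rational roots are $\pm1$. Finally, $\alpha_d\to\infty$. So no anytime bound is polynomial in $S,A,H,1/\varepsilon$, even for fixed $\gamma$, $\rho=1$ and a known monitor.

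## 4 A Classification of Anytime Exponents

Corollary 3.3 concerns the worst case. We now ask what a particular environment and monitor cost. Fix the dynamics, the monitor and $\gamma$, and discard unreachable states. Fix a compact convex polytope $\mathcal R\subset(-1,1)^{\mathcal O}$. The Mon-MDPs whose observable mean rewards form a vector in $\mathcal R$ make up a *polyhedral class*.

A state of knowledge consists of a center $r\in\mathcal R$ and widths $w\in(0,2]^{\mathcal O}$. It determines a box and worst-case gaps,
$$\mathcal B=\{r'\in\mathcal R:|r'_x-r_x|\le w_x\ \forall x\},\qquad g(s,a)=\max_{r'\in\mathcal B}\Delta_{r'}(s,a).$$
Working backward, define
$$D(s)=\min_a\max\{g(s,a),D^+(s,a)\},$$
where $D^+(s,a)$ is the largest $D(s')$ over possible successors $s'$, and is $0$ at the last step. Thus $D(s)$ is the best bound that a policy can guarantee on all its gaps from $s$ onward.

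A path $(s_1,a_1,\dots,s_h,a_h)$ of possible transitions *reveals* $x$ if its last pair has environment part $x$ and $f(s_h,a_h)>0$. Along a path, define *tolerances*
$$z_1=D(s_1),\qquad z_{i+1}=\max\big\{z_i,\ z_i^{\theta}g(s_i,a_i)^{1-\theta},\ D^+(s_i,a_i)\big\}. \tag{2}$$
Informally, an agent with exponent $\alpha$ can afford to complete the path about $z_{h+1}^{-\alpha}$ times, and it needs about $w_x^{-2}$ completions to learn something new. Define
$$\Gamma_\alpha=\sup_{(r,w):\,D(s_1)>0}\ \ \min_{x\in\mathcal O}\ \ \min_{\text{paths revealing }x}\ \frac{z_{h+1}^{\alpha}}{w_x^2},$$
where an empty supremum is $0$.

**Proposition 4.1.** *Let $\alpha>1$. If $\Gamma_\alpha<\infty$, the class has an anytime bound $\widetilde O(\varepsilon^{-\alpha})$ for every $\delta>0$. If $\Gamma_\alpha=\infty$, it has no anytime bound $O(\varepsilon^{-\alpha})$ for $\delta\le1/(8SA)$.*

**Theorem 4.2.**

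1. *The anytime exponent of every polyhedral class is $0$, $2$, or an algebraic number in $[3,\alpha_H]$.*
2. *For every rational $d\ge1$, some polyhedral class has anytime exponent $\alpha_d$. In particular, the exponents that occur are dense in $[3,\infty)$.*

The proofs are in Appendices D and E. Fractional $d$ arises because a trip to observe one reward can force a decision about another. That decision is judged too, so it needs observations of its own.

## 5 Discussion

Our results have several limitations. First, the logarithms, the powers of $H$ and the $\eta^{-2}$ warm-up in Theorem 3.2 are not optimized. Second, we assume that episodes terminate and that revealing does not depend on the realized reward. Third, the lower bound relies on judging every timestep, as Kazemipour et al. (2025) do. It does not apply when only the first state of each episode is judged. Finally, Theorem 4.2 leaves open whether exponents above $3$ occur other than $\alpha_d$ with $d$ rational.

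## 6 Conclusion

In Mon-MDPs, not knowing the target accuracy changes the exponent of the sample complexity. When observation takes $d$ costly actions, the exponent is exactly $\alpha_d$. The $\varepsilon^{-3}$ guarantee of Monitored MBIE-EB therefore has no anytime version once two costly actions are needed, and this already happens with a monitor from its own benchmarks.

## A Auxiliary Propositions

These three lemmas are standard. Versions of the first two appear in Dann et al. (2017).

**Lemma A.1.** *Let $Y_k\in[0,1]$ be adapted to a filtration $(\mathcal G_k)$, and let $\bar Y_k=\mathbb E[Y_k\mid\mathcal G_{k-1}]$. Each of the following holds for all $n$ simultaneously with probability at least $1-e^{-L}$:*
$$\sum_{k\le n}Y_k\le2\sum_{k\le n}\bar Y_k+L,\qquad \sum_{k\le n}\bar Y_k\le2\sum_{k\le n}Y_k+2L.$$

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So $\exp\sum(Y_k-2\bar Y_k)$ and $\exp\sum(\bar Y_k/2-Y_k)$ are supermartingales. Apply Ville's inequality. ∎

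**Lemma A.2.** *If $\alpha>1$ and $N(\varepsilon)\le N_0+C\varepsilon^{-\alpha}$ for all $\varepsilon>0$, then the errors at any $m$ timesteps sum to at most*
$$G(m)=4HN_0+\theta^{-1}C^{1/\alpha}m^\theta.$$

*Proof.* The sum is at most $\int_0^{4H}\min\{m,N(\varepsilon)\}\,d\varepsilon\le4HN_0+\int_0^\infty\min\{m,C\varepsilon^{-\alpha}\}\,d\varepsilon=G(m)$. ∎

For the next lemma, generate the revealed rewards of each $x$ by reading successive entries of an i.i.d. list. The lists are independent of all other randomness.

**Lemma A.3.** *Let two Mon-MDPs differ only in the means $r_x,r'_x$ of $\pm1$ environment rewards. Suppose an event depends on each list only through at most its first $m_x$ entries. Then its two probabilities differ by at most*
$$\Big(\frac12\sum_xm_x\frac{(r_x-r'_x)^2}{1-(r'_x)^2}\Big)^{1/2}.$$

*Proof.* The fraction is the $\chi^2$ divergence for one entry, which bounds its relative entropy. Add over entries and apply Pinsker's inequality. ∎

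## B Proof of Theorem 3.1

Take any finite $C>\limsup\varepsilon^\alpha F(\varepsilon)$. Since $N$ is non-increasing, there is an $N_0$ such that the hypothesis of Lemma A.2 holds with probability at least $0.9$ in every member of the class. Since $\alpha\ge3$, we have $G(m)\le1.5\,C^{1/\alpha}m^\theta+O(1)$.

Consider the first $n$ episodes, with $n$ large. All $O(\cdot)$ constants are independent of $n$. Put $\mu=8(C/n)^{1/\alpha}/\gamma$. In $M_0$, door $0$ has mean $0$ and the other doors have mean $-\mu$. For $i\ge1$, obtain $M_i$ by changing the mean of door $i$ to $+\mu$.

In each model we apply Lemma A.1 at most $d+2$ times, with $L=\ln(20(d+2))$. All the bounds in B.1 and B.2 therefore hold together with probability at least $0.85$.

### B.1 Few Rewards Are Observed

Let $n_j$ count the episodes whose first $j$ monitor actions are raises, with $n_0=n$. A raise has gap at least $0.2$, so its conditional probability at timestep $t$ is at most $5e_t$. Apply Lemma A.2 to step $j$ of the $n_{j-1}$ episodes that have raised so far. Lemma A.1 then gives
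$$n_j\le10\,G(n_{j-1})+L\le15\,C^{1/\alpha}n_{j-1}^\theta+O(1).$$
Since $15\cdot16^{\alpha\theta}=\frac{15}{16}16^\alpha$, induction yields $n_j\le16^\alpha C(n/C)^{\theta^j}$ for large $n$.

A door's reward can be revealed only after $d$ raises, and then with probability $\rho$. By Lemma A.1 and $\theta^d=2/\alpha$, the number of revealed door rewards is at most
$$2\rho n_d+L\le m:=3\rho\,16^\alpha C(n/C)^{2/\alpha}.$$

### B.2 Most Doors Are Chosen Correctly

In each of the models, a suboptimal door has gap at least $\gamma\mu$. By the same argument at step $d$, the number of suboptimal doors chosen is at most
$$\frac{2G(n)}{\gamma\mu}+L\le\frac38n+O(n^{1/\alpha})<\frac n2.$$

### B.3 Comparing the Models

Let $E$ be the event that door $0$ is chosen more than $n/2$ times, and let $O_i$ count the revealed rewards of door $i$. We have shown that
$$\mathbb P_0\Big(E\cap\Big\{\sum_iO_i\le m\Big\}\Big)\ge0.85,\qquad\mathbb P_i(E)\le0.15\quad(i\ge1).$$
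When $\sum_iO_i\le m$, at least half of the doors $i\ge1$ have $O_i\le2m/K$. Hence for some $i\ge1$ the event $E_i=E\cap\{O_i\le2m/K\}$ has $\mathbb P_0(E_i)\ge0.425$.

This event depends on at most $2m/K$ entries of door $i$'s list. For large $n$, Lemma A.3 gives
$$\tfrac14\le\mathbb P_0(E_i)-\mathbb P_i(E_i)\le\sqrt{6m\mu^2/K}.$$
Since $m\mu^2=192\,\rho\,16^\alpha C/\gamma^2$, we get $C\ge\gamma^2K/(18432\cdot16^\alpha\rho)$. ∎

### B.4 Variants

The proof is unchanged in each of the following cases.

- **Solvable instances.** The known rewards of the first $d$ steps are always revealed.
- **Horizon $H>d+1$.** Steps with known rewards are appended.
- **Horizon $H=d$.** The door pays at step $d$. Its reward is revealed with probability $\rho$ if that step's action is the $d$th raise. For $d=1$ this is the Ask monitor.
- **An unreliable raise.** The top level always reveals, but the last raise succeeds only with probability $\eta$. The bound then holds with $\eta$ in place of $\rho$.

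In the last variant, the parameter $\rho$ of Kazemipour et al. (2025) equals $1$. So it cannot replace $\eta$ in Theorem 3.2.

## C Proof of Theorem 3.2

The proof has four steps:

1. Accuracy of the empirical model.
2. Counting uncertain timesteps.
3. The rate at which rewards are observed.
4. Counting mistakes.

### C.1 Accuracy of the Empirical Model

By Hoeffding's inequality and a union bound over pairs, sample sizes and sets of outcomes, the following hold at all times with probability at least $1-\delta/2$:

- Each $\widehat P(\cdot\mid s,a)$ is within $u$ of $P(\cdot\mid s,a)$ in total variation.
- Each monitor reward estimate is within $2u$ of its mean.
- Each revealed environment reward is estimated to within the radius used to define $\lambda$.

We work on this event. Estimates are frozen during episodes, so the conditional bounds below need it only up to the start of the current episode.

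Let $U^\pi$ be the analogue of $\widehat U^\pi$ under $P$. Couple the two trajectories of any history-dependent policy $\pi$, step by step. While they agree, they separate at the next step with probability at most the current $u$. Thus
$$\mathbb P(\text{the trajectories from }s\text{ differ})\le\min\{U^\pi(s),\widehat U^\pi(s)\}. \tag{3}$$
Total uncertainty lies in $[0,H]$, so (3) gives $\widehat U^\pi\le2HU^\pi$.

After the warm-up, (3) shows that $P_0$ predicts every trajectory event of every policy to within $\eta/4$. Each $x\in\mathcal O$ can therefore be revealed under $P_0$, so it has already been revealed. Hence $\widehat{\mathcal O}=\mathcal O$, and every environment reward estimate is within $\lambda$ of its value in $M_\downarrow$. Returns lie in $[-2H,2H]$, so
$$|\widehat V^\pi(s)-V^\pi(s)|\le H\lambda+2\widehat U^\pi(s)+4H\widehat U^\pi(s)\le H\lambda+6H\widehat U^\pi(s).$$

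Suppose all optimal actions survive so far. Maximizing over surviving policies gives $|\widehat Q(s,a)-Q^*(s,a)|\le c(s)$ for each survivor $a$. By induction, no optimal action is ever deleted. Once deletion stops, every survivor satisfies
$$\Delta(s,a)\le4c(s)=4H\lambda+24HW(s). \tag{4}$$

### C.2 Counting Uncertain Timesteps

Let $u_v$ be the uncertainty of $(S_v,A_v)$, and let $\Upsilon_t=\mathbb E[\sum_{v\ge t}u_v\mid\mathcal F_t]$, summing to the end of the episode. We claim that, with probability at least $1-\delta/6$,
$$\#\{t:\Upsilon_t>y\}=\widetilde O(S^2AH^2/y^2)\quad\text{for all }y\in(0,1]. \tag{5}$$

Fix $z=2^{-i}$ and a step number $h$. For each episode, let $Y=H^{-1}\sum u_v\mathbf 1\{u_v>z\}$, summing from step $h$ onward. If $\Upsilon_t>2Hz$ at step $h$, then $\mathbb E[Y\mid\mathcal F_t]>z$. A joint pair occurs at most once per episode, so the sum of $Y$ over all episodes is at most
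$$\frac{SA}H\sum_{n:\,u(n)>z}u(n)=\widetilde O\Big(\frac{S^2A}{Hz}\Big).$$
Apply the second part of Lemma A.1 with $L=\ln(12H(i+1)^2/\delta)$, divide by $z$, and sum over $h$. At most $\widetilde O(S^2A/z^2)$ timesteps have $\Upsilon_t>2Hz$. A union bound over $h$ and $i\ge0$ proves (5).

Each warm-up episode begins with $\Upsilon_t>\eta/(8H)$. So the warm-up lasts $\widetilde O(S^2AH^5/\eta^2)$ timesteps.

### C.3 The Rate at Which Rewards Are Observed

Deleted actions have positive gaps. So the policy of Definition 2.2 is a candidate in the optimization that defines $\pi^x$. Consequently $\pi^x$ reveals $x$ with probability at least $3\eta/4$ under $P_0$, and at least $\eta/2$ under $P$.

Since $1-\theta=1/\alpha$,
$$q_1\cdots q_j=\tau_k^{\theta^j-1}. \tag{6}$$
Along any trajectory of $\pi^x$, the agent avoids quitting with probability at least $(1-\frac1{2H})^H\tau_k^{\theta^d-1}\ge\frac12\tau_k^{2/\alpha-1}$. Each $x\in\mathcal O$ is therefore revealed in episode $k$ with conditional probability at least $\frac{\eta}{4X}\tau_k^{2/\alpha-1}$.

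Compare the sum of these probabilities with an integral and apply Lemma A.1. With probability at least $1-\delta/6$, before every episode $k$ and for every $x\in\mathcal O$,
$$n(x)\ge(\tau_k^{2/\alpha}-1)/8-\ln(6X/\delta).$$
Thus $\lambda\le y$ in all but $\widetilde O(X\eta^{-1}y^{-\alpha})$ episodes.

### C.4 Counting Mistakes

From any timestep $v$ after the warm-up, the agent follows $\pi^W$ to the end of the episode with probability at least $1/(2H)$. Hence
$$\Upsilon_v\ge U^{\pi^W}(S_v)/(2H)\ge W(S_v)/(4H^2).$$
Also, $\mathbb E[\Upsilon_v\mid\mathcal F_t]\le\Upsilon_t$ for $v\ge t$ in the same episode.

Suppose $j$ deleted actions have been played in the episode before timestep $t$. Another is played with probability at most $q_{j+1}$, where $q_{d+1}=0$. With (4), this gives
$$e_t\le4H^2\lambda+96H^4\Upsilon_t+4Hd\,q_{j+1}.$$
An $\varepsilon$-mistake needs one of these three terms to exceed $\varepsilon/3$.

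By C.3, the first term does so at $\widetilde O(XH^{2\alpha+1}\eta^{-1}\varepsilon^{-\alpha})$ timesteps. By (5), the second does so at $\widetilde O(S^2AH^{10}\varepsilon^{-2})$ timesteps.

The third term exceeds $\varepsilon/3$ only if $j<d$ and $\tau_k^{\theta^j}<(12Hd/\varepsilon)^\alpha$. These $k$ form an initial segment. By (6), episode $k$ plays at least $j$ deleted actions with conditional probability at most $\tau_k^{\theta^j-1}$. By comparison with an integral, these probabilities sum over the segment to at most
$$1+\frac{X}{\eta\,\theta^j}\Big(\frac{12Hd}\varepsilon\Big)^\alpha.$$
Apply Lemma A.1 for each $j<d$ with $L=\ln(6d/\delta)$, which covers all $\varepsilon$ at once. Multiplying by $H$ gives a count within the first term of the theorem. The failure probabilities sum to at most $\delta$. ∎

## D Proof of Proposition 4.1

In Appendices D and E, $\lesssim$ and $\asymp$ hide constants that do not depend on $r$, $w$, $\varepsilon$ or the number of episodes.

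### D.1 When $\Gamma_\alpha$ Is Infinite

Suppose an agent has an anytime bound $O(\varepsilon^{-\alpha})$ with $\delta=1/(8SA)$. Use $\pm1$ environment rewards. After $n$ episodes, let $\nu(s)$ and $\nu(s,a)$ be one plus the visit counts.

Fix $(r,w)$ and a pair $(s,a)$, and let $r'\in\mathcal B$ attain $g(s,a)$. Under $r'$, apply Lemmas A.1 and A.2 to the visits to $s$. With probability at least $1-2\delta$, for all $n$,
$$\nu(s,a)\,g(s,a)\lesssim\nu(s)^\theta. \tag{7}$$

Call $n$ *early* if each $x$ has been revealed at most $\xi/w_x^2$ times in the first $n$ episodes. The event that (7) fails at some early $n$ depends only on that many entries of each list. The polytope $\mathcal R$ is bounded away from $\pm1$. So for a small constant $\xi>0$, Lemma A.3 bounds the probability of this event under $r$ by $3\delta$. Thus, under $r$, with probability at least $5/8$, (7) holds for all pairs and all early $n$.

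By Lemma A.1, with probability at least $1/2$ we also have
$$\nu(s,a)\lesssim\nu(s')\quad\text{for all }n\text{, all }(s,a)\text{ and all successors }s'. \tag{8}$$
Fix an outcome on which both events hold, and let $n$ be early.

*Backward induction gives $\nu(s)\lesssim D(s)^{-\alpha}$.* Let $a$ be the most played action at $s$, so $\nu(s)\le A\nu(s,a)$. If $D(s)\le g(s,a)$, then (7) gives $\nu(s)^{1/\alpha}D(s)\lesssim1$. Otherwise $D(s)\le D(s')$ for some successor $s'$, and (8) and the induction hypothesis apply.

*Forward induction bounds the visits to revealing pairs.* Take a pair with $f>0$. Build a path to it backward, always choosing the most played predecessor pair, so that $\nu(s_{i+1})\le SA\,\nu(s_i,a_i)$. We have $\nu(s_1)\lesssim z_1^{-\alpha}$. If $\nu(s_i)\lesssim z_i^{-\alpha}$, then (7), (8) and the backward bound give
$$\nu(s_i,a_i)\lesssim\min\Big\{z_i^{-\alpha},\ \frac{z_i^{-\alpha\theta}}{g(s_i,a_i)},\ D^+(s_i,a_i)^{-\alpha}\Big\}=z_{i+1}^{-\alpha}.$$
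So the final pair has $\nu\lesssim z_{h+1}^{-\alpha}$.

Since $\Gamma_\alpha=\infty$, we may choose $(r,w)$ with $D(s_1)>0$ so that this bound is at most $\xi/(SA\,w_x^2)$ for every pair that reveals $x$. One more episode visits each pair at most once, so $n+1$ is also early. Since $0$ is early, every $n$ is early. Then $n\lesssim D(s_1)^{-\alpha}$ for every $n$, a contradiction. ∎

### D.2 When $\Gamma_\alpha$ Is Finite

The agent keeps, for each $x\in\mathcal O$, an interval of length $w_x$, initially $[-1,1]$. It works in phases. Each phase picks some $r\in\mathcal R$ that lies in all the intervals. If there is none, the agent acts arbitrarily from then on. A phase is *valid* if the true means lie in all the intervals, in which case they lie in $\mathcal B$.

Let $\sigma$ be a policy attaining the minima that define $D$. If $D(s_1)=0$, follow $\sigma$ forever. This has zero error if the phase is valid.

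Otherwise, choose a path revealing some $x$ with $z_{h+1}^\alpha\le\Gamma_\alpha w_x^2$. In each episode, while on the path at $s_i$, toss a coin of bias $p_i=(z_i/z_{i+1})^\alpha$ and play $a_i$ on success. After a failed coin, a transition off the path, or the end of the path, follow $\sigma$.

The phase ends once $\lceil L/w_x^2\rceil$ rewards have been revealed at the end of the path, where $L=c\ln(4X/(\delta w_x))$. Then halve $w_x$ and center its interval at the average of those rewards. For a large constant $c$, Hoeffding's inequality and a union bound make all phases valid with probability at least $1-\delta/2$.

*Errors in a valid phase.* Let $\bar e_i$ be the largest error at a timestep that follows exactly $i-1$ successful coins in its episode. Every state reached at such a timestep has $D\le z_i$, so $\sigma$ has error at most $Hz_i$ there. Hence
$$\bar e_{h+1}\le Hz_{h+1},\qquad \bar e_i\le Hz_i+p_i\big(g(s_i,a_i)+\bar e_{i+1}\big).$$
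By (2), $p_i\,g(s_i,a_i)\le z_i$ and $p_iz_{i+1}\le z_i$. Backward induction gives $\bar e_i\le(H+1)^2z_i$.

*Mistakes in a valid phase.* An episode yields a sample with probability $\gtrsim(z_1/z_{h+1})^\alpha$. So the expected length of the phase is $\lesssim Lw_x^{-2}(z_{h+1}/z_1)^\alpha\lesssim Lz_1^{-\alpha}$.

Let $i$ be the first index with $(H+1)^2z_i>\varepsilon$. An episode with an $\varepsilon$-mistake needs at least $i-1$ successful coins, which has probability at most $(z_1/z_i)^\alpha\lesssim(z_1/\varepsilon)^\alpha$. By Wald's identity, the phase has $\lesssim L\varepsilon^{-\alpha}$ mistakes in expectation.

Such an index exists only if $w_x^2\gtrsim\varepsilon^\alpha$, which holds in $O(\ln(2/\varepsilon))$ phases. So the valid phases together contain $\widetilde O(\varepsilon^{-\alpha})$ mistakes in expectation. Apply Markov's inequality at each $\varepsilon=2^{-j}$ with failure probability $\delta/(4(j+1)^2)$, and use the monotonicity of $N$. ∎

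## E Proof of Theorem 4.2

### E.1 The Exponent Is 0, 2, or Between 3 and $\alpha_H$

This step adapts the cell decomposition and local observability of Bartók et al. (2014). Dimensions and interiors are taken within the affine hull of $\mathcal R$.

For a deterministic Markov policy $\pi$, the value $v^\pi(r)=V_r^\pi(s_1)$ is affine in $r$. Let $v=\max_\pi v^\pi$. The difference $v-v^\pi$ is a combination, with fixed positive weights, of the gaps at the pairs that $\pi$ can reach. Therefore
$$\max_{\mathcal B}(v-v^\pi)\asymp\max_{(s,a)\text{ reached by }\pi}g(s,a),\qquad D(s_1)\asymp\min_\pi\max_{\mathcal B}(v-v^\pi). \tag{9}$$

A *cell* is a maximal full-dimensional region of $\mathcal R$ on which $v$ is affine. A *wall* $\mathcal W$ is an intersection of two cells that has codimension one. Let $\phi_{\mathcal W}$ be the difference of their two affine functions. Let $\mathcal O_{\mathcal W}$ contain the pairs that can be revealed by a policy optimal throughout $\mathcal W$. The wall is *easy* if $\phi_{\mathcal W}$ is a function of the coordinates in $\mathcal O_{\mathcal W}$, and *hard* otherwise.

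**No wall.** One policy is optimal throughout $\mathcal R$. It reaches only pairs of zero gap, so the exponent is $0$.

**Some wall.** Take $r$ in the relative interior of a wall. Then $r$ is interior to $\mathcal R$, and every policy optimal at $r$ is optimal throughout the wall. Take a direction $b$ with $\|b\|_\infty\le1$ and $\phi_{\mathcal W}(r+b)\ne0$. For small $t>0$ and every $\pi$,
$$(v-v^\pi)(r+tb)+(v-v^\pi)(r-tb)\ge t\,|\phi_{\mathcal W}(r+b)|.$$
By (9), $D(s_1)\gtrsim t$ whenever the box contains $r\pm tb$. Taking $w\equiv t$ and letting $t\to0$ shows that $\Gamma_\alpha=\infty$ for $1<\alpha<2$.

**A hard wall.** Now $b$ can be chosen to vanish on $\mathcal O_{\mathcal W}$. Take $w_x=t^2$ there and $w_x=t$ elsewhere. Paths revealing $x\in\mathcal O_{\mathcal W}$ have $z_{h+1}^\alpha/w_x^2\gtrsim t^{\alpha-4}$.

Any other revealing path contains a pair with a fixed positive gap at $r$, since otherwise it would extend to an optimal policy. By (2), it has $z_{h+1}\gtrsim t^\theta$, so its ratio is $\gtrsim t^{\alpha-3}$. Thus $\Gamma_\alpha=\infty$ for $1<\alpha<3$, and the exponent is at least $3$. It is at most $\alpha_H$ by Theorem 3.2.

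**Only easy walls.** Take a box with $D(s_1)>0$. Then $v$ is not affine on it, so some wall meets its interior. Among such walls, choose $\mathcal W$ maximizing $\omega=\max_{\mathcal B}|\phi_{\mathcal W}|$. The cells that meet the interior of $\mathcal B$ are connected through such walls. So their affine functions differ from one another, and from $v$, by $\lesssim\omega$ on $\mathcal B$.

Since $\mathcal W$ is easy and $\phi_{\mathcal W}$ vanishes somewhere in $\mathcal B$, some $x\in\mathcal O_{\mathcal W}$ has $\omega\lesssim w_x$. Let $\pi$ be optimal on $\mathcal W$ and able to reveal $x$. The function $v^\pi$ agrees on $\mathcal W$ with the affine function of either adjacent cell, so it differs from that function by a fixed multiple of $\phi_{\mathcal W}$. Hence $v-v^\pi\lesssim\omega$ on $\mathcal B$.

By (9), $g\lesssim\omega$ at every pair that $\pi$ reaches, and so $D\lesssim\omega$ at every state it reaches. A path of $\pi$ that reveals $x$ then has $z_{h+1}\lesssim w_x$. Thus $\Gamma_2<\infty$, and the exponent is $2$.

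### E.2 The Exponent Is Algebraic

When there is a wall, Proposition 4.1 and E.1 show that the exponent is $\inf\{\alpha>1:\Gamma_\alpha<\infty\}$. We use two classical facts.

- **Fourier–Motzkin elimination.** A bounded set defined by a first-order formula in linear inequalities is a finite union of relative interiors of polytopes.
- **The Tarski–Seidenberg theorem.** A subset of $\mathbb R$ defined by a first-order formula in polynomial inequalities with rational coefficients is a finite union of intervals, possibly single points, with algebraic endpoints.

Gaps are piecewise linear in $r$. So the first fact applies to the set of vectors $(g,w)$ that arise from states of knowledge with $D(s_1)>0$. Consider one piece, with vertices $y^1,\dots,y^J\ge0$. Its points are exactly the convex combinations $\sum_j\kappa_jy^j$ with all $\kappa_j>0$.

As is usual in tropical geometry, write $\kappa_j/\max_i\kappa_i=e^{-\ell_j}$. Then $\ell$ ranges over the cone $\{\ell\ge0:\min_j\ell_j=0\}$. Coordinate $c$ of the combination is either identically zero or within constant factors of $\max\{e^{-\ell_j}:y_c^j>0\}$.

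The tolerances are monotone and homogeneous of degree one in $g$. Substituting these maxima for the coordinates therefore changes each ratio by at most a constant factor. So
$$\ln\min_{x,\text{ paths}}\frac{z_{h+1}^\alpha}{w_x^2}=\Phi(\alpha,\ell)+O(1),$$
where $\Phi$ is built by maxima, minima and sums from linear forms in $\ell$ with coefficients in $\mathbb Q(\alpha)$.

Since $\Phi(\alpha,t\ell)=t\,\Phi(\alpha,\ell)$ for $t>0$, it is bounded above exactly when it is non-positive on the whole cone. This is a first-order condition on $\alpha$ with rational coefficients. There are finitely many pieces, so the second fact proves Part 1.

### E.3 Every Rational Depth Occurs

Let $d=m/k$ with integers $m\ge k\ge1$. Take $\gamma=1$ and $H=m+k$, and define a deterministic Mon-MDP as follows.

- At step $1$ the agent picks one of the lanes $0,\dots,k$. Lane $0$ is free, and every other lane costs a toll of $1/2$.
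- To stay in lane $k$, the agent must pay the toll again at each of steps $2,\dots,m$. Refusing moves it to lane $0$. In other lanes it waits.
- The last $k$ steps are labeled $k,k-1,\dots,1$. At the step labeled $i$, an agent from lane $j$ is in room $i$ if $i\le j+1$, and otherwise waits. The rooms are environment states shared by all lanes.
- In room $i$, `TAKE` has unknown mean $\mu_i\in[-\frac1{8k},\frac1{8k}]$ and `LEAVE` has mean $0$. Both lead to the same next state.
- The monitor has no costs and remembers the lane. It reveals `TAKE` in room $i$ only if the lane was $i$. All other means are fixed, at $-1/2$ for tolls and $0$ otherwise, and those rewards are always revealed.

Paying a toll always has gap at least $3/8$, and not paying has gap $0$. In room $i$, the gaps of `TAKE` and `LEAVE` are the negative and positive parts of $\mu_i$.

Given a box, let $w_i$ be the width for $\mu_i$, and let $b_i\le1/8$ be the smaller of the two values of $g$ in room $i$. If $b_i>0$, the box allows both signs of $\mu_i$, so both values are at most $2w_i$. Put $B_j=\max_{i\le j}b_i$ and $B_{k+1}=B_k$.

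Then $D=b_1$ wherever a toll can still be refused, including at $s_1$. Once lane $j$ is final, $D=B_{j+1}$ up to and including its first room. Define
$$y_j=\max\{b_1^{\theta},B_{j+1}\}\quad(1\le j<k),\qquad y_k=\max\{b_1^{\theta^m},B_k\}.$$
By (2), every path revealing $\mu_j$ has $z_{h+1}\gtrsim y_j$. If $b_j>0$, one such path has $z_{h+1}\lesssim\max\{y_j,w_j\}$. For $j<k$, it takes the action with the smaller $g$ in room $j+1$. Write $\beta=2/\alpha$.

**At $\alpha=\alpha_d$.** Here $\theta^m=\beta^k$, and $\theta\ge\beta$ because $\alpha\ge3$. Suppose $b_1>0$, and let $j\le k$ be the first index with $B_{j+1}\le B_j^\beta$. For $i<j$ we have $B_{i+1}>B_i^\beta\ge B_i$, so
$$b_j=B_j\ge b_1^{\beta^{j-1}}.$$
If $j<k$, then $b_1^\theta\le b_1^\beta\le b_j^\beta$. If $j=k$, then $b_1^{\theta^m}=b_1^{\beta^k}\le b_k^\beta$. In both cases $y_j\le b_j^\beta\le(2w_j)^\beta$. So some path revealing $\mu_j$ has $z_{h+1}^\alpha\lesssim w_j^2$, and $\Gamma_\alpha<\infty$.

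**For $2<\alpha<\alpha_d$.** Here $\theta^m<\beta^k$. Choose $\zeta\in(0,\beta)$ with $\theta^m<\zeta^{k-1}\beta$. Center the box at $\mu=0$, with $w_i=t^{\zeta^{i-1}}$, and give the fixed means width $t^\alpha$. For small $t$ we have $b_i=w_i$. Up to constants, the ratios $z_{h+1}^\alpha/w_x^2$ are at least

- $w_j^{\alpha(\zeta-\beta)}$ for $\mu_j$ with $j<k$, since $y_j\ge w_{j+1}=w_j^\zeta$;
- $t^{\alpha(\theta^m-\zeta^{k-1}\beta)}$ for $\mu_k$, since $y_k\ge t^{\theta^m}$;
- $t^{-\alpha}$ for the fixed means, since $z_{h+1}\ge b_1=t$.

All three diverge as $t\to0$, so $\Gamma_\alpha=\infty$. By Proposition 4.1, the exponent is $\alpha_d$.

Finally, $d\mapsto\alpha_d$ is a continuous increasing map of $[1,\infty)$ onto $[3,\infty)$, so these exponents are dense there. ∎
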